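\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mydef}{Definition}

\begin{document}
\title{\textbf{A Short Proof of a Central Limit Theorem for Continuous Functionals of a Stationary Semicircular Sequence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{X_t\}$ be a stationary standard semicircular sequence whose correlations tend to zero, and let $U$ be a centered, real-valued continuous function on $[-2,2]$. Z.~Wang proved that if the covariances of $\{U(X_t)\}$ are absolutely summable, with sum $\sigma^2\neq0$, then $N^{-1/2}\sum_{t=1}^N U(X_t)$ converges in distribution to the semicircle law of variance $\sigma^2$. We give a short, self-contained proof that uses no cumulants, diagram estimates or fourth moment theorem. On the full Fock space, the normalized sum is close in operator norm to $A_N+A_N^*$, where $A_N^*A_N\to\sigma^2$ and $A_N^*$ kills the vacuum. Under the same assumptions, this also gives convergence of all moments and, for a faithful state, convergence of the norms to $2\sigma$.
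\end{abstract}

\noindent\textbf{AMS Subject Classifications:} 46L54 $\cdot$ 60F05 $\cdot$ 60G10

\section{Introduction}

The central limit theorem survives a good deal of dependence between the summands. A basic example is due to Breuer and Major \cite{breuer} and to Giraitis and Surgailis \cite{giraitis}. Take a stationary Gaussian sequence whose correlations tend to zero, and apply a centered square-integrable function to each term. If the new sequence has absolutely summable covariances, its normalized partial sums are asymptotically normal, even when the original correlations are not summable.

In free probability, the Gaussian sequence becomes a semicircular sequence. Kemp, Nourdin, Peccati and Speicher obtained a free Breuer--Major theorem in \cite[Corollary 2.3]{knps}, and Nourdin and Taqqu treated general polynomial functionals in \cite[Theorem 1.2]{nt}. Both papers transfer the classical theorem to the free setting by means of fourth moment theorems. Wang \cite[Theorem 4.5]{wang} proved the result for centered real continuous functionals whose covariances are absolutely summable with nonzero sum. That proof estimates the free cumulants of all orders for polynomials, and then truncates the Chebyshev series.

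In this paper, we prove Wang's theorem by a direct operator argument. If $V$ is an isometry and $V^*$ kills a unit vector, then $V+V^*$ is semicircular in the corresponding vector state. We show that, on the full Fock space, the normalized sum has this form up to a scalar factor and errors that are small in norm. This differs from the earlier proofs in three ways. First, two norm estimates take care of all the moments at once. Second, the decomposition applies to the continuous function itself, so there is no separate central limit theorem for polynomials to be proved and then extended. Third, the conclusion is stronger. For non-polynomial functions, \cite{wang} proves weak convergence, whereas we also control the moments and the supports. We have not found this strengthening in the literature; for bounded, free, identically distributed summands, convergence of the supports is in \cite{bv}.

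The tools are known, and the contribution is the way they are combined. The Fock space model is Voiculescu's \cite{voi85}. Splitting an operator into creation, annihilation and diagonal parts is the method behind his norm inequality for sums of free variables \cite{voi98}. Lemma \ref{row} is the row--column factorization familiar from free Khintchine inequalities; see \cite{buch,jpx}. Lemma \ref{avg} is an instance of an ergodic theorem of Fidaleo and Mukhamedov \cite[Proposition 3.4]{fm}, proved by the same reduction to words; see also \cite{ad}. Step 1 of the proof is a standard computation from the classical theory; compare \cite{giraitis}, \cite[Chapter 7]{np} and \cite[Lemma 4.3]{wang}. We include proofs of everything we use from these sources.

Section 2 fixes the setting. Section 3 contains the theorem and its proof, and Section 4 compares the proof with the other methods.

\section{Preliminaries}

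\subsection{Chebyshev Polynomials}

Let $\mu=\mathcal S(0,1)$ be the standard semicircle law, with density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. The Chebyshev polynomials of the second kind are given by
\begin{equation}\label{rec}
U_0(x)=1,\qquad U_1(x)=x,\qquad xU_k(x)=U_{k+1}(x)+U_{k-1}(x)\quad(k\geq1).
\end{equation}
They form an orthonormal basis of $L^2(\mu)$. For $f\in C([-2,2])$, write $c_k(f)=\int fU_k\,d\mu$.

\begin{mydef}
The Chebyshev rank of a nonzero $f\in C([-2,2])$ is the least $q\geq 0$ with $c_q(f)\neq0$.
\end{mydef}

A function of rank $q$ is thus orthogonal to all polynomials of degree less than $q$.

\subsection{Stationary Semicircular Sequences}

Let $(\mathcal A,\phi)$ be a $C^*$-probability space, that is, a unital $C^*$-algebra with a state. This includes every $W^*$-probability space. The distribution of a self-adjoint element is the compactly supported probability measure with the same moments.

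\begin{mydef}
Self-adjoint elements $\{X_t\}_{t\geq1}$ of $\mathcal A$, with spectra in $[-2,2]$, form a stationary standard semicircular sequence with correlation function $\rho$ if $\rho(0)=1$ and
\begin{equation}\label{wick}
\phi(X_{t_1}\cdots X_{t_m})=\sum_{\pi}\ \prod_{\{i<j\}\in\pi}\rho(t_i-t_j)
\end{equation}
for all $m$ and $t_1,\dots,t_m$, where $\pi$ runs over the non-crossing pairings of $\{1,\dots,m\}$.
\end{mydef}

This is the usual notion of a semicircular family \cite[Lecture 8]{ns}, with $\phi(X_sX_t)=\rho(s-t)$. The condition on the spectra makes $f(X_t)$ meaningful for $f\in C([-2,2])$, and it is automatic when $\phi$ is faithful.

\subsection{The Fock Space Model}

Let $\mathcal H=L^2(\mathcal A,\phi)$, with $\langle x,y\rangle=\phi(x^*y)$, and let $e_t\in\mathcal H$ be the class of $X_t$. These are unit vectors with $\langle e_s,e_t\rangle=\rho(s-t)$, so $|\rho|\leq1$. On the full Fock space $\mathcal F=\mathbb C\Omega\oplus\bigoplus_{k\geq1}\mathcal H^{\otimes k}$, the creation operators $\ell_t\xi=e_t\otimes\xi$ (with $\ell_t\Omega=e_t$) are isometries, and
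\begin{equation}\label{rel}
\ell_s^*\ell_t=\rho(s-t),\qquad \ell_t^*\Omega=0.
\end{equation}
Here and below, scalars are identified with multiples of the identity.

In the state $\langle\Omega,\cdot\,\Omega\rangle$, the operators $\ell_t+\ell_t^*$ have the moments \eqref{wick}. Indeed, when a product of them is expanded, \eqref{rel} leaves only the words in which the letters $\ell^*$ and $\ell$ match like opening and closing brackets, and these matchings are the non-crossing pairings. By the Weierstrass theorem, the joint moments of continuous functions of the individual variables also agree in the two models. For statements about distributions, we may therefore assume that
\[
X_t=\ell_t+\ell_t^*,\qquad \phi=\langle\Omega,\cdot\,\Omega\rangle.
\]

\section{The Central Limit Theorem in Free Probability}

\subsection{Notations}

For a real-valued $U\in C([-2,2])$, put
\[
c_k=c_k(U),\qquad \rho_U(s-t)=\phi\big(U(X_s)U(X_t)\big),\qquad S_N=\sum_{t=1}^NU(X_t).
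\]
In the Fock space model, define
\[
a_t=U(X_t)(1-\ell_t\ell_t^*),\qquad A_N=N^{-1/2}\sum_{t=1}^Na_t.
\]
Finally, let $\lambda_j=\sum_{|n|<N}|\rho(n)|^j$ for $j\geq1$, and $\lambda_0=2N-1$. The dependence of $\lambda_j$ on $N$ is suppressed. If $\rho(n)\to0$, then $\lambda_1=o(N)$.

\subsection{The Statement of the Theorem}

\begin{theorem}\label{main}
Let $\{X_t\}$ be a stationary standard semicircular sequence in a $C^*$-probability space $(\mathcal A,\phi)$, with $\rho(n)\to0$ as $|n|\to\infty$. Let $U$ be a real-valued continuous function on $[-2,2]$ with $c_0=0$. Suppose that
\[
\sum_{n\in\mathbb Z}|\rho_U(n)|<\infty
\qquad\text{and}\qquad
\sigma^2=\sum_{n\in\mathbb Z}\rho_U(n)\neq0.
\]
Then $\sigma^2>0$ and, taking $\sigma>0$, as $N\to\infty$,
\[
N^{-1/2}S_N\overset{d}{\longrightarrow}\sigma\mathcal S(0,1),
\]
both weakly and in moments. Moreover, for every $\epsilon>0$, the distribution of $N^{-1/2}S_N$ is supported in $[-2\sigma-\epsilon,2\sigma+\epsilon]$ for all large $N$. If $\phi$ is faithful, then $\|N^{-1/2}S_N\|\to2\sigma$.
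\end{theorem}

The assertion of weak convergence, in a $W^*$-probability space, is \cite[Theorem 4.5]{wang}. The proof takes place in the Fock space model and uses three lemmas.

\begin{lemma}\label{one}
Let $\ell$ be an isometry, $X=\ell+\ell^*$ and $E=1-\ell\ell^*$. For every $f\in C([-2,2])$,
\[
f(X)E=\sum_{k\geq0}c_k(f)\,\ell^kE,
\]
where the series converges in norm.
\end{lemma}

\begin{proof}
Since $\ell^*E=0$, we have $XE=\ell E$ and $X\ell^kE=\ell^{k+1}E+\ell^{k-1}E$ for $k\geq1$. By \eqref{rec}, $U_k(X)E=\ell^kE$, which proves the formula for polynomials. Since $(\ell^jE)^*\ell^kE=\delta_{jk}E$, the series converges for every $f$, and its sum has norm at most $\|f\|_{L^2(\mu)}\leq\|f\|_\infty$. Both sides are thus continuous in $f$, and polynomials are dense.
\end{proof}

\begin{lemma}\label{row}
For integers $i,j\geq0$ and bounded operators $B_1,\dots,B_N$ on $\mathcal F$,
\[
\Big\|\sum_{t=1}^N\ell_t^{\,i}B_t\ell_t^{*j}\Big\|\leq\sqrt{\lambda_i\lambda_j}\,\max_t\|B_t\|.
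\]
\end{lemma}

\begin{proof}
The sum equals $R_i\operatorname{diag}(B_1,\dots,B_N)R_j^*$, where $R_j$ is the row $(\ell_1^{\,j},\dots,\ell_N^{\,j})$. By \eqref{rel}, $R_j^*R_j$ is the scalar matrix $(\rho(s-t)^j)_{s,t\leq N}$. Adding the norms of its diagonals gives $\|R_j\|^2\leq\lambda_j$.
\end{proof}

\begin{lemma}\label{avg}
Suppose that $\rho$ tends to zero at infinity. For every real-valued $U\in C([-2,2])$ and every fixed $n\in\mathbb Z$,
\[
C_N(n):=\frac1N\sum_{\substack{1\leq s,t\leq N\\ s-t=n}}a_s^*a_t\longrightarrow\rho_U(n)\quad\text{in norm, as }N\to\infty.
\]
\end{lemma}

\begin{proof}
Both sides are continuous in $U$ for the supremum norm, uniformly in $N$, so we may take $U$ to be a polynomial. Expand $a_{t+n}^*a_t$ into words in $\ell_t,\ell_{t+n}$ and their adjoints, and use \eqref{rel} to remove adjacent pairs $\ell^*\ell$ until none is left. The result is a constant $\gamma$ plus a finite linear combination of words $w_t$, each of which begins with a creation operator or ends with the adjoint of one. The coefficients and the patterns of the words do not depend on $t$.

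Each $w_t$ has $\phi(w_t)=0$, and $a_t\Omega=U(X_t)\Omega$. Hence $\gamma=\phi(a_{t+n}^*a_t)=\rho_U(n)$. For each pattern, Lemma \ref{row} with $(i,j)=(1,0)$ or $(0,1)$, and with zero operators at the unused indices, gives
\[
\Big\|\sum_tw_t\Big\|\leq\sqrt{\lambda_0\lambda_1}=o(N).
\]
The sum defining $C_N(n)$ has $N-|n|$ terms for $N>|n|$, and the lemma follows.
\end{proof}

\subsection{A Detailed Proof of Theorem \ref{main}}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\sigma^2\neq0$ and $c_0=0$, the function $U$ is nonzero and has a Chebyshev rank $q\geq1$.

\medskip\noindent\textbf{Step 1.} We show that
\begin{equation}\label{small}
\sum_{n\in\mathbb Z}|\rho(n)|^q<\infty
\qquad\text{and}\qquad
\lambda_j=o(N^{1-j/q})\quad(1\leq j<q).
\end{equation}
Applying the formula of Lemma \ref{one} to $\Omega$ gives $U(X_t)\Omega=\sum_{k\geq q}c_ke_t^{\otimes k}$. Therefore
\[
\rho_U(n)=\sum_{k\geq q}c_k^2\rho(n)^k=\rho(n)^q\big(c_q^2+O(|\rho(n)|)\big).
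\]
Since $\rho(n)\to0$ and $c_q\neq0$, the first claim follows. For $1\leq j<q$ and fixed $K$, H\"older's inequality gives
\[
\lambda_j\leq2K+1+(2N)^{1-j/q}\Big(\sum_{|n|>K}|\rho(n)|^q\Big)^{j/q}.
\]
To get the second claim, divide by $N^{1-j/q}$, let $N\to\infty$, and then let $K\to\infty$.

\medskip\noindent\textbf{Step 2.} We show that
\begin{equation}\label{first}
\big\|N^{-1/2}S_N-A_N-A_N^*\big\|\to0.
\end{equation}
Fix $t$ and drop it from the notation. Let $P_j=\ell^j\ell^{*j}$ be the projection onto the range of $\ell^j$, and let $E=1-P_1$. These projections decrease with $j$, and $P_j-P_{j+1}=\ell^jE\ell^{*j}$.

Let $0\leq j<q$. For $k<q-j$ we have $c_k(UU_j)=\int UU_jU_k\,d\mu=0$, because $U_jU_k$ has degree less than $q$. By Lemma \ref{one}, the range of $U(X)\ell^jE=(UU_j)(X)E$ therefore lies in that of $\ell^{q-j}$. That is,
\begin{equation}\label{range}
U(X)\ell^jE=P_{q-j}U(X)\ell^jE\qquad(0\leq j<q).
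\end{equation}
The case $j=0$ gives $EU(X)E=0$. Since $a=U(X)E$, it follows that $U(X)-a-a^*=P_1U(X)P_1$. Substitute $P_1=\sum_{j=1}^{q-1}\ell^jE\ell^{*j}+P_q$ for the right-hand factor and use \eqref{range}:
\[
U(X)-a-a^*=\sum_{j=1}^{q-1}P_{q-j}U(X)\ell^jE\ell^{*j}+P_1U(X)P_q.
\]
The $j$-th term of the sum has the form $\ell^{q-j}B\ell^{*j}$, and the last term has the form $\ell B\ell^{*q}$, with $\|B\|\leq\|U\|_\infty$ in each case. Summing over $t$ and applying Lemma \ref{row}, we get
\[
\big\|N^{-1/2}S_N-A_N-A_N^*\big\|\leq\frac{\|U\|_\infty}{\sqrt N}\Big(\sum_{j=1}^{q-1}\sqrt{\lambda_{q-j}\lambda_j}+\sqrt{\lambda_1\lambda_q}\Big).
\]
By \eqref{small}, $\lambda_{q-j}\lambda_j=o(N)$ for $1\leq j<q$, and $\lambda_q=O(1)$. Also $\lambda_1=o(N)$. This proves \eqref{first}.

\medskip\noindent\textbf{Step 3.} We show that
\begin{equation}\label{second}
A_N^*\Omega=0\qquad\text{and}\qquad\|A_N^*A_N-\sigma^2\|\to0.
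\end{equation}
By \eqref{range} with $j=0$, we have $a_t=\ell_t^{\,q}b_t$ with $\|b_t\|\leq\|U\|_\infty$. So \eqref{rel} gives $a_t^*\Omega=0$ and $a_s^*a_t=\rho(s-t)^q\,b_s^*b_t$. Hence
\[
A_N^*A_N=\sum_{n\in\mathbb Z}C_N(n),\qquad\|C_N(n)\|\leq\|U\|_\infty^2|\rho(n)|^q.
\]
The bound is summable by \eqref{small}. Lemma \ref{avg} and dominated convergence now give $A_N^*A_N\to\sum_n\rho_U(n)=\sigma^2$ in norm. In particular, the nonzero number $\sigma^2$ is positive.

\medskip\noindent\textbf{Step 4.} Put $V=A_N/\sigma$ and $W=N^{-1/2}S_N/\sigma$. With errors measured in norm, \eqref{first} and \eqref{second} say that
\[
W=V+V^*+o(1),\qquad V^*V=1+o(1),\qquad V^*\Omega=0.
\]
Thus $\|V\|\to1$ and $\|W\|\leq2+o(1)$, which is the assertion about supports. Moreover, for each fixed $k\geq1$,
\[
W\Omega=V\Omega+o(1),\qquad WV^k\Omega=V^{k+1}\Omega+V^{k-1}\Omega+o(1).
\]
By \eqref{rec} and induction, $U_k(W)\Omega=V^k\Omega+o(1)$. Since $V^*\Omega=0$, we obtain
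\[
\phi(U_k(W))\longrightarrow0=\int U_k\,d\mu\qquad(k\geq1).
\]
Together with the constants, the $U_k$ span all polynomials, so all moments of $W$ converge to those of $\mu$. The supports are uniformly bounded, so the Weierstrass theorem gives weak convergence as well.

These conclusions concern only distributions, so they hold in the original space. If its state is faithful, the spectrum of $N^{-1/2}S_N$ equals the support of its distribution. The bound on the supports and weak convergence then give $\|N^{-1/2}S_N\|\to2\sigma$.
\end{proof}

\section{Other Methods in Free Probability}

We close by recording what the earlier proofs need and the present one avoids.

The cumulant method of \cite{wang} starts from Anshelevich's diagram formula for free Appell polynomials \cite{ansh}. For every $k\geq3$ and every connected diagram, it must show that a $k$-fold sum of products of correlations is $o(N^{k/2})$. This is done by splitting the sum and iterating H\"older's inequality through all $k$ variables. A further argument, with a uniform variance bound and Stieltjes transforms, passes from polynomials to continuous functions. In Section 3, every sum of correlations has a single index, and the higher moments come from the recursion \eqref{rec}.

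The deductions in \cite{knps,nt} are brief, but they take the classical Breuer--Major theorem as an input, together with the classical and free fourth moment theorems and, in \cite{nt}, the multidimensional transfer principle of \cite{nps}. The free fourth moment theorem has since received other proofs, through the product formula \cite{nourdin} and through free Stein kernels \cite{cebron}. To reach Wang's theorem from these, one still needs multiple Wigner integrals, estimates on the contractions of their kernels, joint control of the different chaoses, and the truncation argument. None of these occurs above.

The other methods do give results that we have not addressed. These include convergence of the finite-dimensional distributions of the partial sum process for polynomial functionals \cite{nt}, and rates of convergence in the case of free fractional Brownian motion \cite{bc,diez}. Our argument is also specific to free probability, since it relies on $\ell_s^*\ell_t$ being a scalar. It does not reprove the classical theorem.

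\begin{thebibliography}{99}

\bibitem{ad}
B. Abadie, K. Dykema: Unique ergodicity of free shifts and some other automorphisms of $C^*$-algebras. arXiv:math/0608227 (2006).

\bibitem{ansh}
M. Anshelevich: Appell polynomials and their relatives. International Mathematics Research Notices, pp. 3469--3531 (2004).

\bibitem{bv}
H. Bercovici, D. Voiculescu: Superconvergence to the central limit and failure of the Cram\'er theorem for free random variables. Probability Theory and Related Fields, 103, pp. 215--222 (1995).

\bibitem{bc}
S. Bourguin, S. Campese: Free quantitative fourth moment theorems on Wigner space. arXiv:1701.05414 (2017).

\bibitem{breuer}
P. Breuer, P. Major: Central limit theorems for non-linear functionals of Gaussian fields. Journal of Multivariate Analysis, 13(3), pp. 425--441 (1983).

\bibitem{buch}
A. Buchholz: Norm of convolution by operator-valued functions on free groups. Proceedings of the American Mathematical Society, 127, pp. 1671--1682 (1999).

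\bibitem{cebron}
G. C\'ebron: A quantitative fourth moment theorem in free probability theory. arXiv:1803.09669 (2018).

\bibitem{diez}
C.-P. Diez: Free Malliavin-Stein-Dirichlet method: multidimensional semicircular approximations and chaos of a quantum Markov operator. arXiv:2211.07595 (2022).

\bibitem{fm}
F. Fidaleo, F. Mukhamedov: Ergodic properties of Bogoliubov automorphisms in free probability. arXiv:0905.3026 (2009).

\bibitem{giraitis}
L. Giraitis, D. Surgailis: CLT and other limit theorems for functionals of Gaussian processes. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete, 70, pp. 191--212 (1985).

\bibitem{jpx}
M. Junge, J. Parcet, Q. Xu: Rosenthal type inequalities for free chaos. The Annals of Probability, 35(4), pp. 1374--1437 (2007).

\bibitem{knps}
T. Kemp, I. Nourdin, G. Peccati, R. Speicher: Wigner chaos and the fourth moment. The Annals of Probability, 40(4), pp. 1577--1635 (2012).

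\bibitem{ns}
A. Nica, R. Speicher: Lectures on the Combinatorics of Free Probability. Cambridge University Press (2006).

\bibitem{nourdin}
I. Nourdin: Yet another proof of the Nualart-Peccati criterion. arXiv:1107.3252 (2011).

\bibitem{np}
I. Nourdin, G. Peccati: Normal Approximations with Malliavin Calculus: From Stein's Method to Universality. Cambridge University Press (2012).

\bibitem{nps}
I. Nourdin, G. Peccati, R. Speicher: Multi-dimensional semicircular limits on the free Wigner chaos. In Seminar on Stochastic Analysis, Random Fields and Applications VII, pp. 211--221. Birkh\"auser (2013).

\bibitem{nt}
I. Nourdin, M. S. Taqqu: Central and non-central limit theorems in a free probability setting. Journal of Theoretical Probability, 27(1), pp. 220--248 (2014).

\bibitem{voi85}
D. Voiculescu: Symmetries of some reduced free product $C^*$-algebras. In Lecture Notes in Mathematics, vol. 1132, pp. 556--588. Springer (1985).

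\bibitem{voi98}
D. Voiculescu: A strengthened asymptotic freeness result for random matrices with applications to free entropy. International Mathematics Research Notices, no. 1, pp. 41--63 (1998).

\bibitem{wang}
Z. Wang: Central limit theorems for a stationary semicircular sequence in free probability. arXiv preprint (December 2017).

\end{thebibliography}
\end{document}
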